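# The Price of an Operator-Independent Reconstruction in Distributionally Robust Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust simulator is trained for one forward operator. Van Maarschalkerwaart, Mukherjee, Brune and Carioni interpret it as a projection onto the data manifold followed by that operator, which suggests that one robust denoiser could serve many operators. We determine, up to absolute constants, what such sharing costs. For squared loss and quadratic Wasserstein perturbations of the measurement, we compare the best reconstruction shared by $k$ linear operators on $\mathbb R^n$ with the minimax estimator for each operator. Over compactly supported data distributions and all radii, the largest ratio of worst-case risks is of order $\min\{\sqrt k,n\}$. For periodic blurs it is of order $\sqrt{\min\{k,n\}}$. The lower bounds hold for every measurable reconstruction. The bound $O(\sqrt k)$ comes from repeatedly perturbing and resampling from a posterior, whereas deterministic projections onto the data and worst-case posterior means can lose a factor of order $k$. With bounded noise in place of the Wasserstein ball, a loss of order $k$ can be unavoidable. For Gaussian data of rank $d$ with noise-free linear nominal measurements, a truncated SVD loses at most $4\sqrt d$ on all linear operators at once, and this order is optimal in the worst case.

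## 1 Introduction

A reconstruction is often passed on to another operator, such as a filter, a functional of interest, or the forward model of a second instrument. When the data distribution is known, this causes no difficulty. The posterior mean commutes with linear maps, so it is optimal in mean square for all of them. We ask what remains of this property when the distribution is uncertain.

We work in the structured distributionally robust optimization (DRO) framework of van Maarschalkerwaart, Mukherjee, Brune and Carioni [1]. A signal $x$ and a measurement $y$ are drawn from a law $\mu^*$, and an adversary replaces $y$ by a random vector $v$. The minimax risk of estimating $F(x)$ is

$$V(F)=\inf_G\ \sup_{\mathbb E\|v-y\|^2\le\varepsilon}\mathbb E\|G(v)-F(x)\|^2. \tag{1}$$

The choice $F=\mathrm{Id}$ is the $P(Y|X)$-DRO problem of [1], whose risk is bounded there by a fidelity term and a Lipschitz penalty. The choice $y=x$, $F=H$ is the *robust simulator* of [1, Section 6.5], which predicts $Hx$ from a corrupted copy of $x$. That paper describes the learned simulator, informally, as $H\circ D$, with $D$ an implicit projection onto the data manifold.

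A projection onto the data does not depend on $H$. The description therefore points to a stronger guarantee: one map $D$, trained once, for which $F\circ D$ is nearly minimax for every $F$ in a family. We call the smallest achievable factor over (1) the *price* of the family. The price of one linear operator is $1$, and adding normalized losses shows that the price of $k$ operators is at most $k$. We show that its worst-case order is $\sqrt k$, until it saturates at the dimension.

**Main contributions.** All results concern squared loss and the exact ambiguity sets, without entropic regularization.

1. For compactly supported data, we prove that the worst-case price of $k$ linear operators on $\mathbb R^n$ is $\Theta(\min\{\sqrt k,n\})$, and that of $k$ periodic blurs is $\Theta(\sqrt{\min\{k,n\}})$. The lower bounds are explicit robust simulation problems with finitely many noise-free samples. The bound $O(\sqrt k)$ extends to continuous nonlinear operators if $D$ is random and the outputs are averaged.
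2. We give an example in which deterministic projections onto the data, minimizers of the objective of [1], and worst-case posterior means all lose a factor $\Omega(k)$. For the structured ambiguity set of bounded noise, we give an example in which every reconstruction does.
3. For Gaussian signals of rank $d$ with $y=Hx$, we show that an explicit truncated SVD is within a factor $4\sqrt d$ of minimax for all linear operators. In the worst case, no reconstruction achieves a factor below $\sqrt d/6$.

**Organization of the paper.** Section 2 defines the price. Sections 3 and 4 give the upper and lower bounds. Section 5 compares natural denoisers and a second ambiguity set, and Section 6 treats Gaussian inverse problems. The proof of the $\sqrt k$ bound is in Appendix A.

### 1.1 Related Work

Duality for Wasserstein DRO [2, 3] and robust mean square estimation [1, 4] concern a fixed loss. The ratio and regret criteria of [5, 6] also fix the loss, and compare with an estimator that knows the distribution. Our competitor faces the same adversary and knows only which operator will be applied.

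The closest positive result is from optimal recovery. If the error is measured in the worst case over both signal and noise, any estimate consistent with the data is within a factor $4$ of the optimal squared error for every operator [7]. Omnipredictors [8] give simultaneous guarantees for many losses under a fixed distribution. Task-adapted reconstruction [9] instead trains the reconstruction together with its downstream use. Recent work also argues against designing a denoiser separately from the problem, through error bounds for plug-and-play methods [10] and experiments in operator learning [11]. We know of no earlier bounds on the price for (1).

Several ingredients of our proofs are classical. Using a reversible Markov chain to trade displacement against energy goes back to Ball's work on Lipschitz extension [12], and Lemma A.2(i) is his Markov type 2 inequality for Hilbert space. Our chain is the two-component Gibbs sampler, whose operator structure is described in [13]. The determinant argument of Theorem 3.2 is the one behind John's ellipsoid and the Kiefer–Wolfowitz theorem [14]. The vectors in Theorem 4.1 are the mutually unbiased bases of [15].

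## 2 Operator-Independent Reconstruction

Let $S=\mathbb R^n\times\mathbb R^m$, let $s=(x,y)$ have a law $\mu^*\in P(S)$ with finite second moments, and let $\varepsilon>0$. Write $M$ for the support of the law of $x$. A *perturbation* is a Markov kernel $\pi$ producing $v\in\mathbb R^m$ from $s$. Its *cost* is $\mathbb E_\pi\|v-y\|^2$, and $\Omega_\varepsilon$ is the set of perturbations of cost at most $\varepsilon$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^2}$ for the root mean square.

A *target* is a continuous map $F$ from $\mathbb R^n$ to a Euclidean space with $F(x)\in L^2$. For Borel maps $G$, set

$$I(F,G):=\sup_{\pi\in\Omega_\varepsilon}\mathbb E_\pi\|G(v)-F(x)\|^2,\qquad V(F):=\inf_G I(F,G).$$

**Definition 2.1.** For a nonempty family $\mathcal F$ of linear targets and a Borel map $D:\mathbb R^m\to\mathbb R^n$, let

$$\rho(\mathcal F,D):=\sup_{F\in\mathcal F}\frac{I(F,F\circ D)}{V(F)},\qquad \rho(\mathcal F):=\inf_D\rho(\mathcal F,D),$$

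with $0/0=1$. The number $\rho(\mathcal F)\ge1$ is the *price* of $\mathcal F$.

### 2.1 Basic Properties

We use three elementary estimates. If $G$ is $L_G$-Lipschitz, Minkowski's inequality gives the bound of [1, Theorem 4.2]:

$$I(F,G)\le\big(\|G(y)-F(x)\|_{L^2}+L_G\sqrt\varepsilon\big)^2. \tag{2}$$

Next, with $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$ and $\theta_0=\varepsilon/(\varepsilon+\mathbb E\|y\|^2)$,

$$\theta_0\operatorname{Var}F(x)\le V(F)\le\operatorname{Var}F(x). \tag{3}$$

The upper bound uses a constant $G$. For the lower bound, the adversary sets $v=0$ with probability $\theta_0$. Here and below, such a coin is independent of $s$, and $v=y$ otherwise.

Finally, every perturbation $\pi$ of finite cost $t$ satisfies

$$\mathbb E_\pi\|G(v)-F(x)\|^2\le(1+t/\varepsilon)\,I(F,G), \tag{4}$$

because applying $\pi$ with probability $\varepsilon/(\varepsilon+t)$ is admissible.

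**Proposition 2.1 (Reduction to weighted losses).** *For $A\succeq0$, let*

$$\Phi(A):=\inf_D\sup_{\pi\in\Omega_\varepsilon}\mathbb E_\pi\|A^{1/2}(D(v)-x)\|^2 .$$

*Then $V(F)=\Phi(F^\top F)$ for linear $F$, and $\Phi$ is monotone, positively homogeneous and subadditive. The price of $k$ linear targets with positive minimax risks is at most $k$. These statements remain true for any nonempty set of perturbations in place of $\Omega_\varepsilon$.*

*Proof.* Given $G$, take $D=F^\dagger G$, where $F^\dagger$ is the pseudo-inverse. Then $FD$ is the orthogonal projection of $G$ onto the range of $F$, so its error is pointwise no larger. This gives $V(F)=\Phi(F^\top F)$. Monotonicity and homogeneity are immediate. Stacking two targets, and stacking their estimators, gives subadditivity.

The matrix $A=\sum_jF_j^\top F_j/V(F_j)$ therefore has $\Phi(A)\le k$. It dominates each summand, so nearly optimal maps for $A$ give $\rho\le k$. ∎

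In particular, for each single linear $H$ the form $H\circ D$ proposed in [1] loses nothing. The question is how strongly $D$ must depend on $H$.

## 3 Upper Bounds for Shared Reconstructions

### 3.1 Bounds in the Number of Operators

For the Wasserstein ball, the factor $k$ can be replaced by its square root, in every dimension.

**Theorem 3.1 (One kernel for $k$ targets).** *Let $\mu^*$ be compactly supported, and let $F_1,\dots,F_k$ be continuous targets. There is a Markov kernel $\kappa:\mathbb R^m\to P(M)$ such that the maps $G_j(v)=\int F_j\,d\kappa_v$ satisfy*

$$I(F_j,G_j)\le(2k^{1/4}+3)^2\,V(F_j),\qquad j=1,\dots,k.$$

*If the targets are linear, then $G_j=F_j\circ D$ with $D(v)=\int x\,d\kappa_v(x)$, so their price is at most $25\sqrt k$.*

The proof is in Appendix A. By a minimax argument, it suffices to respond to an adversary who first draws a target and then a perturbation. Using the posterior directly can be costly, because the adversary may steer it towards signals that are atypical for the chosen target. We therefore perturb the posterior sample and resample it $r$ more times. This reduces the effect of the steering to $O(k/r)$ and adds a squared displacement $O(r)$. The two balance at $r\approx\sqrt k$.

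### 3.2 Bounds in the Dimension

**Theorem 3.2 (Arbitrarily many linear targets).** *Every family $\mathcal F$ of linear targets on $\mathbb R^n$ satisfies $\rho(\mathcal F)\le n$. If the matrices $F^\top F$, $F\in\mathcal F$, commute, then $\rho(\mathcal F)\le2\sqrt n$.*

*Proof.* For the first claim, pass to coordinates on the affine hull of $M$, so that $x$ has nonsingular covariance. Let $\mathcal A$ be the cone of positive semidefinite matrices. For the second, rotate so that all $F^\top F$ are diagonal, and remove the coordinates of $x$ that are almost surely constant. Let $\mathcal A$ be the cone of nonnegative diagonal matrices. In both cases $D$ outputs the removed constant part exactly, and the dimension does not increase. If no coordinates remain, the price is $1$.

By (3), $\Phi(A)\ge c\operatorname{tr}A$ on $\mathcal A$ for some $c>0$. By Proposition 2.1, $|\Phi(A)-\Phi(A')|\le\|A-A'\|\,\Phi(\mathrm{Id})$. Hence $\log\det A-\Phi(A)$ attains its maximum over $\mathcal A$ at some $A_0\succ0$. For $A\in\mathcal A$ and $t>0$, maximality and subadditivity give

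$$\log\det(A_0+tA)-\log\det A_0\le t\,\Phi(A).$$

Letting $t\to0$, and separately optimizing over multiples of $A_0$, we obtain

$$\operatorname{tr}(A_0^{-1}A)\le\Phi(A),\qquad \Phi(A_0)=n. \tag{5}$$

Fix $\eta>0$, and let $D_0$ have worst-case risk at most $(1+\eta)n$ for the weight $A_0$. Since $A\preceq\operatorname{tr}(A_0^{-1}A)A_0$, its risk for any weight $A\in\mathcal A$ is at most $(1+\eta)n\,\Phi(A)$. This proves the first claim.

In the diagonal case, write $A_0=\operatorname{diag}(b_i)$ and $u_i=\Phi(e_ie_i^\top)$, and let $E=\{i:b_iu_i\le\sqrt n\}$. For $i\in E$, let the $i$-th coordinate of $D$ be an estimator of $x_i$ with worst-case risk at most $(1+\eta)u_i$. Take the other coordinates from $D_0$. For $A=\operatorname{diag}(\alpha_i)$, the risk of $D$ is at most $1+\eta$ times

$$\sum_{i\in E}\alpha_iu_i+n\max_{i\notin E}\frac{\alpha_i}{b_i}\le\sqrt n\sum_i\frac{\alpha_i}{b_i}+\sqrt n\max_i\alpha_iu_i\le2\sqrt n\,\Phi(A).$$

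The last step uses (5) and monotonicity. ∎

The second bound applies to all periodic convolutions, since circulant matrices commute.

## 4 Matching Lower Bounds for the Robust Simulator

Throughout this section $y=x$, and $x$ is uniform on a finite set. Both examples force the same conflict. Accuracy on clean inputs requires $D$ to nearly reproduce most samples. But each sample is an outlier for one operator, and the adversary for that operator can make it appear too often.

### 4.1 General Linear Operators

**Theorem 4.1 (Lower bound for linear operators).** *For every prime $p\ge5$, there is a robust simulation problem with $p^2$ samples in $\mathbb R^{2p}$ and $p^2$ linear operators whose price is at least $p/60$.*

*Proof.* Identify $\mathbb R^{2p}$ with $\mathbb C^p$. Let $M$ consist of the vectors

$$u_{\alpha,\beta}(t)=p^{-1/2}\exp\big(2\pi i(\alpha t^2+\beta t)/p\big),\qquad \alpha,\beta,t\in\mathbb Z_p.$$

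For each $\alpha$ they form an orthonormal basis. For different values of $\alpha$, their inner products are normalized quadratic Gauss sums, of modulus $p^{-1/2}$. Their mean is $p^{-1/2}e_0$. Thus, for distinct $u,u'\in M$ and all $z$,

$$|\langle u',u\rangle|\le p^{-1/2},\qquad \frac1{p^2}\sum_{u\in M}|\langle z,u\rangle|^2=\frac{\|z\|^2}{p},\qquad \langle\mathbb Ex,u\rangle=\frac1p. \tag{6}$$

Let $F_uz=\langle z,u\rangle\in\mathbb C\cong\mathbb R^2$. Set $\theta=1/(p+1)$ and $\varepsilon=2\theta$.

We first bound $V(F_u)$. Define $G$ on $M$ by $G(u)=0$ and $G(u')=F_uu'$ for $u'\ne u$. Its values have modulus at most $p^{-1/2}$. Distinct points of $M$ have squared distance at least $2-2p^{-1/2}\ge1$, so $G$ is $2p^{-1/2}$-Lipschitz. By Kirszbraun's theorem [16], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. On clean data, $G$ errs only at $x=u$, where the error is $1$. Hence (2) gives

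$$V(F_u)\le\Big(\frac1p+2\sqrt{\frac\varepsilon p}\Big)^2\le\frac{(1+2\sqrt2)^2}{p^2}<\frac{15}{p^2}.$$

Now let $D$ be arbitrary, and put $t_u=\langle D(u),u\rangle$. Against $F_u$, the adversary sets $v=u$ with probability $\theta$, at cost $\theta(2-2/p)\le\varepsilon$. By Jensen's inequality and (6),

$$I(F_u,F_uD)\ge(1-\theta)\,\mathbb E|\langle D(x)-x,u\rangle|^2+\theta\,|t_u-1/p|^2.$$

Average over $u$. By (6) and $(1-\theta)/p=\theta$, the first term averages to $\theta\,\mathbb E\|D(x)-x\|^2$. Since $\|D(u)-u\|\ge|t_u-1|$, we get

$$\max_uI(F_u,F_uD)\ge\frac\theta{p^2}\sum_{u\in M}\big(|t_u-1|^2+|t_u-1/p|^2\big)\ge\frac\theta2\Big(1-\frac1p\Big)^2.$$

The price is therefore at least $(p-1)^2/(30(p+1))\ge p/60$. ∎

### 4.2 Blurring Operators

By a *blur* we mean a convolution on $\mathbb Z_n$ with a nonnegative kernel of unit sum. The identity is a blur. Fix an integer $q$ with $2\le q<n/2$, and let $x$ be uniform on the orthonormal vectors

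$$x_f(t)=\sqrt{2/n}\,\cos(2\pi ft/n),\qquad f=1,\dots,q.$$

Let $H_f$ be the blur with kernel $(1+\cos(2\pi ft/n))/n$. Its Fourier multiplier is $1$ at frequency $0$, is $1/2$ at $\pm f$, and vanishes elsewhere. So $H_fx_f=x_f/2$ and $H_fx_g=0$ for $g\ne f$. Together with (3), this gives

$$\|H_fz\|^2\ge\frac14\langle z,x_f\rangle^2,\qquad V(H_f)\le\frac{1-1/q}{4q}. \tag{7}$$

**Theorem 4.2 (Lower bound for blurs).** *For these data and $\varepsilon=\sqrt{2/q}$, the price of $\{\mathrm{Id},H_1,\dots,H_q\}$ is at least $(1-1/q)^2\sqrt{q/32}$.*

*Proof.* Suppose that $D$ achieves a finite ratio $R$, and put $t_f=\langle D(x_f),x_f\rangle$. The identity estimator shows $V(\mathrm{Id})\le\varepsilon$, so $\mathbb E\|D(x)-x\|^2\le R\varepsilon$. Some $f$ therefore has $t_f\ge1-\sqrt{R\varepsilon}$.

Against $H_f$, the adversary sets $v=x_f$ with probability $\varepsilon/2$, at cost at most $\varepsilon$. By (7) and Jensen's inequality,

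$$\frac\varepsilon8\Big(t_f-\frac1q\Big)^2\le I(H_f,H_fD)\le\frac R{4q}.$$

Since $\varepsilon^2=2/q$, this yields $t_f\le1/q+\sqrt{R\varepsilon}$. The two estimates give $1-1/q\le2\sqrt{R\varepsilon}$, as required. ∎

Let $\rho^*(n,k)$ be the supremum of the price over all $m$, all compactly supported $\mu^*$, all $\varepsilon>0$, and all families of at most $k$ linear targets on $\mathbb R^n$. Define $\rho^*_{\rm blur}(n,k)$ in the same way for blurs.

**Corollary 4.3 (Order of the price).** *For all $n,k\ge1$,*

$$\tfrac1{240}\min\{\sqrt k,n\}\le\rho^*(n,k)\le\min\{25\sqrt k,n\},$$

$$\tfrac1{40}\sqrt{\min\{k,n\}}\le\rho^*_{\rm blur}(n,k)\le\min\{25\sqrt k,2\sqrt n\}.$$

*Proof.* The upper bounds are Theorems 3.1 and 3.2. For the first lower bound, let $t=\min\{\sqrt k,n/2\}$. If $t\ge5$, the largest prime $p\le t$ satisfies $p\ge5$ and, by Bertrand's postulate, $p\ge t/2$. Apply Theorem 4.1 in a coordinate subspace of $\mathbb R^n$, with operators that ignore the remaining coordinates.

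For the second, if $\min\{k,n\}\ge6$, apply Theorem 4.2 with $q=\min\{k-1,\lceil n/2\rceil-1\}\ge\min\{k,n\}/3$. In the remaining cases, the claimed bounds are below $1$. ∎

**Remark 4.1.** Every upper bound on $V$ in this section is an instance of (2). The lower bounds therefore persist if $V(F)$ is replaced by the optimized Lipschitz bound of [1]. That guarantee holds for each operator separately, and a common $D$ must exceed it by the stated factors. The lower bounds also apply to the barycenter of any kernel, so the order in Theorem 3.1 is optimal. ◊

## 5 Comparison of Denoisers and Ambiguity Sets

### 5.1 Projections and Worst-Case Posteriors

Three natural candidates for $D$ fail to achieve the bound of Theorem 3.1.

**Proposition 5.1 (Natural denoisers can lose order $k$).** *Take the data of Section 4.2 with $q=k$ and $\varepsilon=1/8$, and let $\mathcal F=\{H_1,\dots,H_k\}$. Then $\rho(\mathcal F,D)\ge k/128$ in each of the following cases:*

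*(a) $D$ takes values in $M$;*

*(b) $D$ minimizes $I(\mathrm{Id},\cdot)$ over a class of maps containing the identity;*

*(c) $D(v)=\mathbb E_\pi[x\mid v]$ for some $\pi\in\Omega_\varepsilon$.*

*Proof.* We find $f$ and $v_0$ such that $\langle D(v_0),x_f\rangle\ge1/2$ and $\|v_0-x_g\|\le2$ for all $g$. In case (a), take $v_0=0$. In cases (b) and (c), comparison with the identity estimator gives $\mathbb E_\pi\|D(v)-x\|^2\le\varepsilon$ for some $\pi\in\Omega_\varepsilon$. Hence some outcome satisfies

$$\|D(v_0)-x_f\|^2+\|v_0-x_f\|^2\le2\varepsilon=1/4,$$

which implies both properties.

The adversary now sets $v=v_0$ with probability $1/32$, at cost at most $\varepsilon$. With probability $1-1/k$ the signal is orthogonal to $x_f$, so (7) gives $I(H_f,H_fD)\ge(1-1/k)/512$. Dividing by the bound on $V(H_f)$ proves the claim. ∎

### 5.2 Bounded Noise

The framework of [1] allows the perturbation of each $s$ to be restricted to a set $K_s$. One might expect the square-root bound to survive such a restriction. It fails for the classical model $\|v-y\|\le\delta$, for which $K_s$ is convex and weak\* closed and $\varepsilon=\delta^2$.

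**Theorem 5.2 (Lower bound for bounded noise).** *For every $k\ge3$, there are a finite data set, a level $\delta>0$ and $k$ coordinate projections whose price is at least $(k-1)/4$ when $\Omega_\varepsilon$ is replaced by the perturbations with $\|v-y\|\le\delta$ almost surely.*

*Proof.* Index the coordinates of $x$ by the two-element subsets of $\{1,\dots,k\}$. Form a graph on the pairs $(i,x)$ with $1\le i\le k$ and $x\in\{0,1\}^{\binom k2}$, and call $i$ the *type* of the vertex. For $i\ne j$, join $(i,x)$ to $(j,x')$ when $x$ and $x'$ differ exactly in coordinate $\{i,j\}$. Each vertex has one neighbor of every other type.

Draw one of the $N$ vertices uniformly, and let $y$ be the indicator vector of its incident edges. Squared distances between measurements are $2k-4$ for adjacent vertices and $2k-2$ otherwise. Take $\delta=\frac12\sqrt{2k-4}$. Two noise balls then meet only if their vertices are adjacent, and only at the midpoint. Distinct edges have distinct midpoints, so no point lies in three balls.

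Let $F_j$ retain the coordinates whose index contains $j$. Given $v$, choose a vertex whose ball contains $v$, of type other than $j$ if possible, and apply $F_j$ to its signal. This estimate is exact unless the true vertex has type $j$, in which case the squared error is at most $1$. Thus $V(F_j)\le1/k$.

Against $F_j$, the adversary moves each vertex of another type to the midpoint of its edge towards type $j$. Consider an edge between types $i$ and $j$. One endpoint reaches its midpoint in the attack on $F_j$, and the other in the attack on $F_i$. Both targets retain coordinate $\{i,j\}$, whose values at the endpoints are $0$ and $1$. Whatever $D$ outputs there, the two squared errors sum to at least $1/2$. There are $N(k-1)/2$ edges, so

$$\sum_jI(F_j,F_jD)\ge\frac{k-1}4.$$

Some $j$ therefore has $I(F_j,F_jD)\ge(k-1)/(4k)$, which proves the claim. ∎

Thus the factor $k$ of Proposition 2.1 has the optimal order for general structured ambiguity sets.

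## 6 Application to Gaussian Inverse Problems

In the differentiation experiment of [1], the data are Gaussian and the learned inverse resembles a truncated SVD. We show that a suitable truncation has the optimal worst-case order among shared reconstructions.

Let $x=\Lambda z$ with $z\sim\mathcal N(0,\mathrm{Id}_d)$, and let $y=Hx$. After rotating $z$, we may assume $H\Lambda e_i=\sigma_i\psi_i$, where $\sigma_i\ge0$ and the $\psi_i$ with $\sigma_i>0$ are orthonormal. Define

$$D_\tau v=\sum_{i:\,\sigma_i^2\ge\tau}\sigma_i^{-1}\langle v,\psi_i\rangle\,\Lambda e_i,\qquad \tau=\varepsilon/\sqrt d .$$

**Theorem 6.1 (Truncated SVD for all linear targets).** *Let $\mathcal F$ be the family of all linear targets. For every $H$, $\Lambda$ and $\varepsilon>0$, we have $\rho(\mathcal F,D_\tau)\le4\sqrt d$. If $H=\Lambda=\mathrm{Id}_d$ and $\varepsilon=\sqrt d$, then $\rho(\mathcal F)\ge\sqrt d/6$.*

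*Proof.* Suppose that $0\preceq C\preceq\mathrm{Id}_d$ and $\sum_i\sigma_i^2C_{ii}\le\varepsilon$. Write $z=z_0+z_1$, with independent centered Gaussian summands of covariances $\mathrm{Id}-C$ and $C$. The conditional law of $v=H\Lambda z_0$ given $s$ is an admissible perturbation. Since $z_1$ is independent of $z_0$,

$$V(F)\ge\mathbb E\|F\Lambda z_1\|^2=\operatorname{tr}(F\Lambda C\Lambda^\top F^\top). \tag{8}$$

Let $\Pi$ project onto the coordinates with $\sigma_i^2<\tau$. The matrix $C=\Pi/\sqrt d$ has cost at most $\sqrt d\,\tau=\varepsilon$, so (8) gives

$$\mathbb E\|FD_\tau y-Fx\|^2=\mathbb E\|F\Lambda\Pi z\|^2\le\sqrt d\,V(F).$$

For a unit vector $u$, let $b=\sum_{\sigma_i^2\ge\tau}\sigma_i^{-1}\langle u,\psi_i\rangle e_i$, so that $D_\tau u=\Lambda b$. The matrix $C=\tau bb^\top$ is at most $\mathrm{Id}$ and has cost at most $\tau\le\varepsilon$. Thus $\tau\|FD_\tau u\|^2\le V(F)$, and so $\varepsilon\|FD_\tau\|^2\le\sqrt d\,V(F)$. Substituting both estimates into (2) proves the upper bound.

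For the lower bound, suppose that $D$ achieves a finite ratio $R$. Let $\xi$ be an independent standard Gaussian vector, and put

$$\gamma=d^{-1/4},\qquad v=x+\gamma\xi,\qquad \Delta=D(v)-x.$$

This perturbation has cost $\varepsilon$. Since $V(\mathrm{Id})\le\varepsilon$, we have $\mathbb E\|\Delta\|^2\le R\sqrt d$.

Conditionally on $\xi$, the perturbation is a shift of cost $\varepsilon\|\xi\|^2/d$. The target $\langle\cdot,\xi/\|\xi\|\rangle$ has minimax risk at most $1$ by (3). Applying (4) for each $\xi$ and averaging gives $\mathbb E\langle\Delta,\xi/\|\xi\|\rangle^2\le2R$.

The Gaussian vector $\xi-\gamma x$ is centered and independent of $v$, so $\mathbb E\langle\xi-\gamma x,D(v)\rangle=0$. By Cauchy–Schwarz,

$$d^{3/4}=\mathbb E\langle\xi-\gamma x,\Delta\rangle\le\sqrt{2Rd}+\gamma\sqrt{d\cdot R\sqrt d}=(\sqrt2+1)\sqrt{Rd}.$$

Hence $R\ge\sqrt d/(\sqrt2+1)^2\ge\sqrt d/6$. ∎

## 7 Conclusion

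A robust simulator for a linear operator can be written as a denoiser followed by that operator without increasing its risk, but the denoiser must in general depend on the operator. For compactly supported data and quadratic Wasserstein perturbations, removing this dependence costs $\Theta(\min\{\sqrt k,n\})$ in the worst case, and $\Theta(\sqrt{\min\{k,n\}})$ for blurs. Under bounded noise, the cost can be linear in $k$.

Two questions remain. Theorem 3.1 is an existence result, and we do not give an efficient way to train its kernel. Also, in each of our Wasserstein bounds the order is the square root of the largest possible dimension of $\operatorname{span}\{F^\top F:F\in\mathcal F\}$. We do not know whether the square root of this dimension bounds the price of every family, up to a constant.

## Appendix A: Proof of Theorem 3.1

We need two lemmas. The first says that a target with small minimax risk is Lipschitz in the measurement, up to an error that is small in $L^2$. It uses the standard dual potential of [1, 2, 3].

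**Lemma A.1.** *If $V(F)<1$, there is a Borel function $a:S\to[0,\infty]$ with $\mathbb E\,a(s)^2\le1$ such that, for all $s=(x,y)$ and $s'=(x',y')$,*

$$\|F(x)-F(x')\|\le a(s)+a(s')+\varepsilon^{-1/2}\|y-y'\|. \tag{9}$$

*Proof.* Choose $G$ with $I(F,G)\le1$, and define

$$a(s)^2=\sup_{v\in\mathbb R^m}\big(\|G(v)-F(x)\|^2-\|v-y\|^2/\varepsilon\big).$$

The supremum is nonnegative, as $v=y$ shows, and lower semicontinuous in $s$. Choose $v_1,v_2,\dots$ so that the points $(v_i,G(v_i))$ are dense in the graph of $G$. The supremum may then be taken over the $v_i$.

Let $a_N(s)^2$ be the maximum over $\{y,v_1,\dots,v_N\}$. Selecting the first maximizer defines a perturbation of finite cost, so (4) gives $\mathbb E\,a_N(s)^2\le1$. Monotone convergence gives $\mathbb E\,a(s)^2\le1$.

By the definition of $a$, we have $\|G(y')-F(x)\|\le a(s)+\varepsilon^{-1/2}\|y-y'\|$ and $\|G(y')-F(x')\|\le a(s')$. The triangle inequality proves (9). ∎

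The second lemma constructs the resampling kernel. It allows $w$ to depend on the index $J$ in any way.

**Lemma A.2.** *Let $(J,s,w)$ be random, where $J\in\{1,\dots,k\}$ is independent of $s\sim\mu^*$, and $w$ lies in a finite subset of $\mathbb R^m$. For each integer $r\ge0$, there are probability measures $\nu_w\ll\mu^*$ with the following properties.*

*(i) If $s'=(x',y')$ has conditional law $\nu_w$ given $(J,s,w)$, then*

$$\mathbb E\|y-y'\|^2\le(2r+2)\,\mathbb E\|y-w\|^2.$$

*(ii) If $a_1,\dots,a_k$ have norm at most $1$ in $L^2(\mu^*)$, then*

$$\Big\|\int a_J\,d\nu_w\Big\|_{L^2}\le1+\sqrt{\frac k{2r+1}}.$$

*Proof.* Let $Bf(w)=\mathbb E[f(s)\mid w]$. This is a contraction from $L^2(\mu^*)$ to the $L^2$ space of the law of $w$, with adjoint $B^*g(s)=\mathbb E[g(w)\mid s]$. Hence $T=B^*B$ is self-adjoint with spectrum in $[0,1]$, and

$$\langle f,(1-T)f\rangle=\mathbb E\big(f(s)-Bf(w)\big)^2. \tag{10}$$

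The operator $T$ is the transition operator of the Markov chain that draws $w$ given $s$ and then a new $s$ given $w$. This chain preserves $\mu^*$.

Let $\nu_w$ be its law after $r$ steps, started from the conditional law of $s$ given $w$. For values of $w$ of probability zero, set $\nu_w=\mu^*$. Then $\int f\,d\nu_w=BT^rf(w)$ almost surely, and $s'$ has law $\mu^*$. Since $w$ takes finitely many values, $\nu_w\ll\mu^*$.

For (i), we have $\mathbb E f(s)f(s')=\langle Bf,BT^rf\rangle=\langle f,T^{r+1}f\rangle$. Since $1-t^{r+1}\le(r+1)(1-t)$ on $[0,1]$,

$$\mathbb E\big(f(s)-f(s')\big)^2=2\langle f,(1-T^{r+1})f\rangle\le(2r+2)\langle f,(1-T)f\rangle.$$

Sum over the coordinates of $y$, and use (10) together with $\mathbb E\|y-\mathbb E[y\mid w]\|^2\le\mathbb E\|y-w\|^2$.

For (ii), put $f_j=T^ra_j$, so that $\int a_J\,d\nu_w=Bf_J(w)$. Independence of $J$ and $s$ gives $\|f_J(s)\|_{L^2}\le1$. Bounding the term of index $J$ by the sum over all indices and using (10), we find

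$$\mathbb E\big(Bf_J(w)-f_J(s)\big)^2\le\sum_{j=1}^k\mathbb E\big(Bf_j(w)-f_j(s)\big)^2=\sum_{j=1}^k\langle a_j,T^{2r}(1-T)a_j\rangle\le\frac k{2r+1}.$$

The last step holds because $(2r+1)t^{2r}(1-t)\le(1+t+\dots+t^{2r})(1-t)\le1$ on $[0,1]$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.1.** By (3) and continuity, a target with $V(F_j)=0$ is constant on $M$. Every kernel estimates it exactly, so we may discard such targets.

Choose the integer $r\ge0$ with $\sqrt k\le2r+1<\sqrt k+2$, and set

$$c_\eta=2+\sqrt{\frac k{2r+1}}+(1+\eta)\sqrt{2r+2}.$$

Since $2r+2<\sqrt k+3\le(k^{1/4}+1)^2$, we have $c_0<2k^{1/4}+3$. Fix $\eta>0$ such that $(1+\eta)c_\eta^2\le(2k^{1/4}+3)^2$. Rescale each target so that $V(F_j)=1/(1+\eta)$, and let $a_j$ be given by Lemma A.1.

Define $Q(v)$ by projecting $v$ onto a closed ball containing the support of $y$, and then rounding to a finite $\eta\sqrt\varepsilon$-net $Y_0$ of that ball. For $y$ in its support,

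$$\|Q(v)-y\|\le\|v-y\|+\eta\sqrt\varepsilon.$$

Let $\mathcal K=P(M)^{Y_0}$, which is convex and weak\* compact. Let $\mathcal P$ be the set of laws of triples $(J,s,v)$ in which $J\in\{1,\dots,k\}$ is independent of $s\sim\mu^*$ and $\mathbb E\|v-y\|^2\le\varepsilon$. This set is convex, because the law of $s$ is fixed. Consider the bounded function

$$\mathcal L(\kappa,P)=\mathbb E_P\Big\|F_J(x)-\int F_J\,d\kappa_{Q(v)}\Big\|^2,\qquad \kappa\in\mathcal K,\ P\in\mathcal P.$$

We use Fan's minimax theorem [17] in the following form. If a real function is continuous and convex in a variable from a compact convex set, and concave in a variable from a convex set, then its min–sup equals its sup–min. Since $\mathcal L$ is continuous and convex in $\kappa$ and affine in $P$,

$$\min_{\kappa\in\mathcal K}\sup_{P\in\mathcal P}\mathcal L(\kappa,P)=\sup_{P\in\mathcal P}\min_{\kappa\in\mathcal K}\mathcal L(\kappa,P). \tag{11}$$

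Fix $P\in\mathcal P$, and apply Lemma A.2 with $w=Q(v)$, noting that $\|w-y\|_{L^2}\le(1+\eta)\sqrt\varepsilon$. Let $\kappa_w$ be the $x$-marginal of $\nu_w$, which is supported on $M$. Integrating (9) against $\nu_w$ gives

$$\Big\|F_J(x)-\int F_J\,d\kappa_w\Big\|\le a_J(s)+\int a_J\,d\nu_w+\varepsilon^{-1/2}\int\|y-y'\|\,d\nu_w(s').$$

The first term on the right has $L^2$ norm at most $1$, by independence. The second has norm at most $1+\sqrt{k/(2r+1)}$, by Lemma A.2(ii). The third has norm at most $(1+\eta)\sqrt{2r+2}$, by Jensen's inequality and Lemma A.2(i). Thus $\mathcal L(\kappa,P)\le c_\eta^2$.

By (11), a single $\kappa\in\mathcal K$ satisfies this bound for every $P\in\mathcal P$. Taking $J=j$ and an arbitrary perturbation in $\Omega_\varepsilon$, we conclude that the kernel $v\mapsto\kappa_{Q(v)}$ satisfies

$$I(F_j,G_j)\le c_\eta^2=(1+\eta)c_\eta^2\,V(F_j)\le(2k^{1/4}+3)^2\,V(F_j)$$

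for every $j$. Finally, $(2k^{1/4}+3)^2\le25\sqrt k$ gives the statement for linear targets. ∎
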